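\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\row}{\mathrm{row}}
\DeclareMathOperator{\sech}{sech}

\title{The cost of many constraints in nonconvex optimization:
deterministic limits and a randomized speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex optimization with $m$ smooth inequality constraints. One oracle
call returns all function values, one Jacobian--vector product and one weighted sum
of gradients. The goal is a feasible Fritz John point with gradient residual
$\epsilon$ and complementarity residual $\epsilon^2/L$. Every function is $L$-smooth
and $G$-Lipschitz, a strictly feasible point with objective gap at most $\Delta$ is
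given, and $\sqrt{L\Delta}\le G\le L\Delta/\epsilon$. In unrestricted dimension, and
for large $m$ and $G/\epsilon$, we prove that the optimal number of calls for
deterministic methods is
$L\Delta\epsilon^{-2}\min\{m^{2/5},(G/\epsilon)^{2/3}\}$ up to logarithmic factors.
We also give a randomized method that needs only
$L\Delta\epsilon^{-2}(G/\epsilon)^{1/2}$ calls, up to logarithmic factors. With a
sufficiently large polynomial number of constraints, randomization therefore lowers
the oracle complexity from $\epsilon^{-8/3}$ to at most $\epsilon^{-5/2}$.
\end{abstract}

\section{Introduction}
This paper asks how the cost of a first-order method grows with the number of
constraints. We consider
\begin{equation}\tag{COP}\label{cop}
\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
where $f,g_1,\dots,g_m:\R^n\to\R$ are smooth and possibly nonconvex.

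Chen, Bletzinger, Gauger and Ye \cite{CBGY} solve shape optimization problems with
tens of thousands of constraints by a gradient descent akin method (GDAM). Its
direction is
\[
-\frac{\nabla f}{|\nabla f|}-\zeta\frac{\nabla\Phi}{|\nabla\Phi|},
\qquad \Phi=-\sum_i\log(-g_i),\quad \zeta\in[0,1),
\]
where $|\cdot|$ is the Euclidean norm. The constraint gradients enter only through
one weighted sum. Such a sum costs one adjoint solve, whereas the constraint
Jacobian costs $m$. For the continuous flow with one constraint, they obtain a
residual $\epsilon$ in time $O(\epsilon^{-2})$, which is the rate of gradient
descent. Can a discrete method keep this rate with many constraints, at a few
adjoint solves per step? If not, what do the constraints cost?

Write $g_0=f$, and let $A(x)$ be the Jacobian of $(g_0,\dots,g_m)$. A \emph{sweep}
is the oracle call
\[
(x,v,w)\longmapsto\bigl((g_i(x))_{i=0}^m,\ A(x)v,\ A(x)^Tw\bigr).
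\]
With algorithmic differentiation, it costs a constant multiple of one evaluation of
the model \cite{GW}. Let $Y$ be the unit simplex in $\R^{m+1}$, and let $L$ be a
Lipschitz constant of each $\nabla g_i$. A feasible point $x$ is
\emph{$\epsilon$-stationary} if some $y\in Y$ satisfies
\begin{equation}\label{stat}
|A(x)^Ty|\le\epsilon,\qquad\sum_{i=1}^my_i|g_i(x)|\le\epsilon^2/L.
\end{equation}
These are approximate Fritz John conditions. The second tolerance has the order of
the decrease made by a gradient step when the gradient has norm $\epsilon$.

\subsection{Main contributions}
Let $G$ bound every $|\nabla g_i|$, and let $\Delta$ bound the objective gap of a
given strictly feasible point. Put
\[
T=\frac{L\Delta}{\epsilon^2},\qquad H=\frac G\epsilon,\qquad
\mu=\min\{m^{2/5},H^{2/3}\},
\]
and suppose that $m\ge2$ and $2\le H\le T$. Without constraints, gradient descent
needs $O(T)$ sweeps. We count sweeps only: computations with known data are free
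and exact. We prove the following.
\begin{enumerate}
\item A deterministic method finds an $\epsilon$-stationary point in
$O(T\mu\log m)$ sweeps (Theorem~\ref{thm:upper}).
\item If $G\ge\sqrt{L\Delta}$ and $\mu$ exceeds an absolute constant, every
deterministic method needs $\Omega(T\mu/\log^{7/3}\mu)$ sweeps on some problem of
high dimension (Theorem~\ref{thm:lower}).
\item A randomized method succeeds with probability at least $1-\beta$ in
$O(T\sqrt H\log^2(mT/\beta))$ sweeps (Theorem~\ref{thm:random}).
\end{enumerate}
Hence no deterministic method, including any discretization of GDAM, reaches
\eqref{stat} at the rate of gradient descent uniformly in $m$. When $m$ is a power
of $H$ with exponent above $5/4$, randomized methods are polynomially faster than
all deterministic ones (Corollary~\ref{cor:sep}).

\subsection{Organization of paper}
Section~\ref{sec:rel} reviews related works. Section~\ref{sec:dir} reduces
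\eqref{cop} to a sequence of direction problems, and Section~\ref{sec:int} explains
the exponents informally. Sections~\ref{sec:up}, \ref{sec:low} and~\ref{sec:ran}
prove the three theorems. Section~\ref{sec:dis} discusses what remains open.

\section{Related works}\label{sec:rel}

\subsection{Feasible direction methods}
Our outer iteration is a feasible direction method of Topkis--Veinott type
\cite{TV}. When a full Jacobian counts as one evaluation, $O(\epsilon^{-2})$
evaluation bounds are known for constrained problems \cite{CGT}; see \cite{LM} for a
recent analysis of feasible directions. Forming every Jacobian in our outer
iteration costs $O(mT)$ sweeps. Theorem~\ref{thm:upper} replaces the factor $m$ by
$m^{2/5}\log m$.

\subsection{Aggregation and smoothing}
Barriers and the Kreisselmeier--Steinhauser function \cite{KSt} avoid the Jacobian
by merging the constraints. For compositions of a convex function with a smooth
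map, Drusvyatskiy and Paquette \cite{DP} obtain $\widetilde O(\epsilon^{-3})$
Jacobian products. Thekumparampil et al.\ \cite{TJNO} obtain the same exponent for a
maximum of smooth functions. Their criterion is a small gradient of the Moreau
envelope, which \eqref{stat} implies, up to a constant, for the epigraph form of
that problem. Our exponents are $8/3$ and $5/2$.

\subsection{Matrix games and Jacobian models}
The closest results concern a single bilinear game between a ball and a simplex.
Kornowski and Shamir \cite{KS} prove a deterministic lower bound of
$\widetilde\Omega(\delta^{-2/3})$ matrix--vector products for accuracy $\delta$.
Karmarkar, O'Carroll and Sidford \cite{KOS} give a matching upper bound.
Section~\ref{sec:up} uses their idea that each extragradient step \cite{Nem} either
makes progress or improves a model of the matrix, and their search over the
regularization. We need a version that permits an arbitrarily large known part of
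the matrix, and we prove it with a shifted entropy. The model update is Broyden's
\cite{Bro}, and the periodic refresh follows lazy Hessian methods \cite{DCJ}.

Wu and Fang \cite{WF} report randomized lower bounds of the same order for single
simplex-based games. Our randomized gain comes from sharing one sketch among many
nearby games. Sketches have been used before to precondition constrained least
squares \cite{PW}.

\subsection{Lower bounds}
We use resisting oracles \cite{NY} and nonconvex functions that reveal one
coordinate per call \cite{CDHS}. Chains of linear constraints are used to slow such
functions in \cite{LLX}. The additional difficulty here is to reuse a limited number
of constraints while hiding which ones will matter next. For this we adapt the
leverage score reweighting of Cohen et al.\ \cite{Coh}.

\section{Deriving the direction problem}\label{sec:dir}

\subsection{Assumptions}
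We assume throughout that $m\ge2$, that $2\le H\le T$, and that
\begin{itemize}
\item[(A1)] $\nabla g_i$ is $L$-Lipschitz on $\R^n$ for $i=0,\dots,m$;
\item[(A2)] $|\nabla g_i|\le G$ on $\R^n$ for $i=0,\dots,m$;
\item[(A3)] $0$ is strictly feasible, and $f(x)\ge f(0)-\Delta$ for all feasible $x$.
\end{itemize}
A method knows $L,G,\Delta,\epsilon,m,n$ and may sweep at any point. The letter $C$
denotes absolute constants, and $\|A\|_\row$ is the largest Euclidean norm of a row
of $A$. Symbols introduced in Sections~\ref{sec:up}--\ref{sec:ran} are local to
their section.

\begin{remark}\label{rem:kkt}
A feasible point with KKT multipliers that meet the tolerances in \eqref{stat} is
$\epsilon$-stationary, by normalizing the multipliers. The converse holds under a
uniform Mangasarian--Fromovitz condition. Suppose that $2\epsilon\le\sigma\le G$,
and that $|\sum_{i\ge1}\lambda_i\nabla g_i(x)|\ge\sigma$ for every probability vector
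$\lambda$ with $\sum_{i\ge1}\lambda_i|g_i(x)|\le2\epsilon^2/L$. Then \eqref{stat}
gives $y_0\ge1/2$ or $(1-y_0)\sigma\le\epsilon+y_0G$. In both cases
$y_0\ge\sigma/(4G)$. Dividing by $y_0$ gives KKT multipliers, with tolerances larger
by a factor of at most $4G/\sigma$.
\end{remark}

\subsection{The outer iteration}
For the upper bounds, replace $g_i(x)$ by $(L/\epsilon^2)g_i(\epsilon x/L)$. Then
$L=\epsilon=1$, $G=H$ and $\Delta=T$. At a feasible $x$, put $A=A(x)$ and
$b=(0,g_1(x),\dots,g_m(x))\le0$. The \emph{direction problem} asks for one of
\begin{itemize}
\item[(a)] $y\in Y$ with $|A^Ty|\le1$ and $-b^Ty\le1$;
\item[(b)] $d$ with $|d|\le1$ and $\max_i(b+Ad)_i+\frac12|d|^2\le-\frac18$.
\end{itemize}
The outer iteration starts at $0$. It stops in case (a), and moves to $x+d$ in
case (b).

\begin{lemma}\label{lem:outer}
The outer iteration stays strictly feasible, and stops at a $1$-stationary point
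after at most $8T$ moves. The Jacobians at iterates at most $k$ moves apart differ
by at most $k$ in $\|\cdot\|_\row$.
\end{lemma}
\begin{proof}
Case (a) is \eqref{stat}. In case (b), (A1) gives $f(x+d)\le f(x)-\frac18$ and
$g_i(x+d)\le-\frac18$ for $i\ge1$. The count follows from (A3), and the last claim
from (A1) and $|d|\le1$.
\end{proof}

\section{An illustrative example and intuition}\label{sec:int}
This section is informal and is not used in the proofs. Consider the chain of
constraints $\eta|z_{j-1}-z_j|\le1$, $j=1,\dots,s$. A unit vector whose entries fall
linearly to zero has differences of order $s^{-3/2}$. So a slope
$\eta\approx s^{3/2}$ ties the two ends of the chain together. In hidden coordinates
a sweep carries information across one link, and one step then costs
$s\approx\eta^{2/3}$ sweeps.

By (A1), a gradient of size $\eta$ can be replaced over a distance $\eta$. A
constraint can therefore be reused after $\eta$ steps. A fresh chain at every step
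then requires $m\approx s\eta=s^{5/2}$ constraints, which suggests the exponent $2/5$.

However, the chains of the next $\eta$ steps are all present at once, and one sweep
could probe all of them. The lower bound prevents this by adding small corrections
that cancel the future chains in every earlier answer. It also places the future
coordinates orthogonally to all earlier tangent directions, which cannot be done
against random directions. Indeed, $q$ random tangent products estimate $|A^Tv|$
within about $H\|v\|_1/\sqrt q$ for all $v$. After $k$ steps the error has grown by
$k\|v\|_1$. The resulting cost per step is $q/k+H/\sqrt q+k$, which is of order
$\sqrt H$ for $q=H$ and $k=\sqrt H$.

\section{A deterministic method}\label{sec:up}

\subsection{The inner algorithm}
Suppose that a known matrix $B$ satisfies $\|A-B\|_\row\le1$, and let
$0<\delta\le1$. On $Z=\{z=(d,y):|d|\le1,\ y\in Y\}$ define
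$F_A(z)=(A^Ty,-b-Ad)$, and define $F_B$ in the same way. For a positive vector $p$
put
\[
\omega(z)=\tfrac12|d|^2+\sum_i(y_i+p_i)\log(y_i+p_i).
\]
With $\phi(a,a')=a\log(a/a')-a+a'$, its Bregman distance is
\[
D(z',z)=\tfrac12|d'-d|^2+\sum_i\phi(y_i'+p_i,y_i+p_i).
\]
Set $\tau=\delta^{1/3}$, $\varrho=\tau^2/48$ and $\Lambda=\frac12+2\log(m+1)$.

\medskip\noindent\textbf{Algorithm 1.} Start with $d=0$ and $y_i=p_i=1/(m+1)$.
Repeat the following steps.
\begin{enumerate}
\item For $\lambda\ge\tau$, let $z'=z'(\lambda)\in Z$ satisfy, for all $\hat z\in Z$,
\begin{equation}\label{vi}
\bigl\langle F_A(z)+F_B(z')-F_B(z)+\lambda(\nabla\omega(z')-\nabla\omega(z)),\,
z'-\hat z\bigr\rangle\le0.
\end{equation}
Take $\lambda=\tau$ if this gives $D(z',z)\le\varrho$. Otherwise take $\lambda>\tau$
with $D(z',z)=\varrho$.
\item Put $E=A-B$. Let $v_1,v_2$ be the unit vectors along $d'-d$ and $E^T(y'-y)$,
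with $v_j=0$ if the corresponding vector vanishes.
\item If $\sum_ip_i(Ev_j)_i^2>\varrho$ for some $j$, \emph{reject}: set
$B\leftarrow B+Ev_jv_j^T$ for one such $j$.
\item Otherwise \emph{accept}: record $z'$ with weight $1/\lambda$, let $z''$
minimize $\langle F_A(z'),\cdot\rangle+\lambda D(\cdot,z)$ over $Z$, and set
$z\leftarrow z''$ and $p_i\leftarrow\max(p_i,y_i'')$.
\end{enumerate}
Stop when the recorded weights sum to at least $\Lambda/\delta$. Return the weighted
average $(\bar d,\bar y)$ of the recorded points.
\medskip

The inequality \eqref{vi} is strongly monotone. Its solution is unique, is
continuous in $\lambda$, and tends to $z$ as $\lambda\to\infty$. So step 1 is well
defined. An iteration uses three sweeps, for $F_A(z)$, $F_A(z')$ and $Av_2$. A
rejection lowers the squared norm of row $i$ of $E$ by $(Ev_j)_i^2$. Hence
$\|E\|_\row\le1$ throughout. Also $y\le p$ at the start of every iteration.

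\begin{lemma}\label{lem:accept}
In an accepted iteration, before $p$ is updated, every $\hat z\in Z$ satisfies
\[
\lambda^{-1}\langle F_A(z'),z'-\hat z\rangle
\le D(\hat z,z)-D(\hat z,z'')-\tfrac12D(z',z).
\]
\end{lemma}
\begin{proof}
Add the optimality condition of $z''$, tested at $\hat z$, to \eqref{vi}, tested at
$z''$. The three-point identity gives
\[
\langle F_A(z'),z'-\hat z\rangle
\le\lambda\bigl[D(\hat z,z)-D(\hat z,z'')-D(z',z)\bigr]+X,
\]
where
\[
X=\langle E^T(y'-y),d'-d''\rangle+\langle E(d'-d),y''-y'\rangle-\lambda D(z'',z').
\]
We show that $X\le\frac\lambda2D(z',z)$.

Put $q_i=p_i+\max(y_i,y_i')$ and $\phi_i=\phi(y_i'+p_i,y_i+p_i)$, so that
$\phi_i\ge(y_i'-y_i)^2/(2q_i)$. If $y_i'\le3p_i$, then $q_i\le4p_i$. Otherwise
$y_i'-y_i\ge q_i/2$, so $q_i\le8\phi_i$. Acceptance and $|(Ev_j)_i|\le1$ now give
\begin{equation}\label{qb}
\sum_iq_i(Ev_j)_i^2\le4\varrho+8\varrho=\tau^2/4,\qquad j=1,2.
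\end{equation}
The entries of $E(d'-d)$ are at most $\sqrt{2\varrho}\le\lambda$ in absolute value.
For $|t|\le1$ we have $t(a-a')-\phi(a,a')\le a'(e^t-1-t)\le a't^2$. Therefore
\[
X\le\frac1{2\lambda}|E^T(y'-y)|^2+\frac1\lambda\sum_iq_i\,(E(d'-d))_i^2.
\]
By Cauchy--Schwarz and \eqref{qb},
$|E^T(y'-y)|^2=\langle y'-y,Ev_2\rangle^2\le\frac{\tau^2}2\sum_i\phi_i$. The last
sum in the display is at most $\frac{\tau^2}4|d'-d|^2$. Since $\tau\le\lambda$, the
claim follows.
\end{proof}

\begin{lemma}\label{lem:game}
Algorithm 1 uses at most $C\delta^{-2/3}\log m$ sweeps, and
\[
\max_i(b+A\bar d)_i\le b^T\bar y-|A^T\bar y|+\delta.
\]
\end{lemma}
\begin{proof}
Initially $D(\hat z,z)\le\Lambda$ for all $\hat z\in Z$. When $y_i''>p_i$, raise
$p_i$ continuously to $y_i''$. During this change,
\[
\frac{\partial}{\partial p_i}\phi(\hat y_i+p_i,y_i''+p_i)=\log r+1-r\le0,
\qquad r=\frac{\hat y_i+p_i}{y_i''+p_i}.
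\]
So the inequalities of Lemma~\ref{lem:accept} telescope. Since
\[
\langle F_A(z'),z'-\hat z\rangle=\hat y^T(b+Ad')-(y')^T(b+A\hat d),
\]
averaging and then maximizing over $\hat z$ gives the stated accuracy.

For the count, let $z^*$ be a saddle point of $y^T(b+Ad)$ on $Z$, and put
\[
P=D(z^*,z)+\tfrac1{27}\sum_i(p_i-2y_i^*)_+.
\]
If $\hat z=z^*$ and $2y_i^*\le p_i\le y_i''$, then $r\le3/4$, and so
$\log r+1-r\le-1/27$. Hence raising $p$ never increases $P$. Moreover
$\langle F_A(z'),z'-z^*\rangle\ge0$, so an accepted iteration lowers $P$ by at least
$\frac12D(z',z)$. Initially $P\le\Lambda+1/27$.

It follows that at most $2(\Lambda+1)/\varrho$ accepted iterations have
$\lambda>\tau$, and that $\|p\|_1\le27\Lambda+3$ at all times. By the stopping rule,
at most $\tau\Lambda/\delta+1$ accepted iterations have $\lambda=\tau$. For each $i$,
the numbers $(Ev_j)_i^2$ sum to at most $1$ over all rejections, and $p_i$ never
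decreases. Thus there are at most $(27\Lambda+3)/\varrho$ rejections. Each of the
three counts is at most $C\Lambda\delta^{-2/3}$.
\end{proof}

\subsection{An upper bound on the number of sweeps}
\begin{theorem}\label{thm:upper}
Suppose that (A1)--(A3) hold, $m\ge2$ and $2\le H\le T$. A deterministic method finds
an $\epsilon$-stationary point in at most $CT\mu\log m$ sweeps, all made at strictly
feasible points.
\end{theorem}
\begin{proof}
Suppose that a known $B$ satisfies $\|A-B\|_\row\le\eta$, where $\eta\ge1$. Apply
Lemma~\ref{lem:game} to $(b,A,B)/\eta$ with $\delta=1/(4\eta)$. If
$|A^T\bar y|-b^T\bar y\le1$, then $\bar y$ satisfies (a). Otherwise
$\max_i(b+A\bar d)_i<-3/4$, and $\bar d$ satisfies (b). So the direction problem
costs at most $C\eta^{2/3}\log m$ sweeps.

If $\mu=H^{2/3}$, take $B=0$ and $\eta=H$, and use Lemma~\ref{lem:outer}. Otherwise
$m^{3/5}<H\le T$. Put $k=\lceil m^{3/5}\rceil$, and compute the full Jacobian at
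every $k$th iterate. Take the latest one as $B$, with $\eta=k$. The total is at most
$C((T/k+1)m+Tk^{2/3}\log m)\le CTm^{2/5}\log m$.
\end{proof}

\section{A lower bound for deterministic methods}\label{sec:low}
The hard problem is the epigraph form of minimizing $F+\|c\|_\infty$. The function
$F$ arranges a sequence of stages, and the map $c$ supplies a chain for each stage.

\subsection{The stages}
Fix integers $s\ge2$ and $h\ge1$. Let $J=2^h$, let $R$ be a positive multiple of $J$,
and put $N=R(s+2)$ and $m'=\lfloor m/2\rfloor$. The variables are \emph{blocks}
$z_t=(z_{t,0},\dots,z_{t,s})$, $0\le t<R$, and \emph{clocks} $u_1,\dots,u_R$. We order
these $N$ coordinates as
\[
z_{0,0},\dots,z_{0,s},\,u_1,\,z_{1,0},\dots,z_{1,s},\,u_2,\,\dots,\,u_R.
\]
Clock $t$ has length $\ell_t=\gcd(t,J)$, so $\sum_{t=1}^R\ell_t=R(1+h/2)$. It is
\emph{off} if $|u_t|<1$, and \emph{on} if $u_t>2\ell_t$. We say that $u$ is at
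\emph{position} $t$ if clocks $1,\dots,t$ are on and all others are off.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on
$[2,\infty)$. We use the convention $u_0=+\infty$, so $S(u_0/\ell)=1$. Put
$\gamma_t=S(u_t)(1-S(u_{t+1}))$ and
\[
Q=\sum_{t=1}^{R-1}S(u_{t+1})\tanh u_t
+\sum_{t=0}^{R-1}\gamma_t\bigl(\tanh z_{t,0}+\tanh^2z_{t,s}\,\tanh u_{t+1}\bigr).
\]
Each variable occurs in at most four summands. So $\nabla Q$ is $C$-Lipschitz, and
all partial derivatives of $Q$ are bounded in absolute value by $C_0-1$, for an
absolute constant $C_0$. Also $|\nabla_zQ|\le2\sqrt R$. Define
\[
V_t(a)=-C_0\int_0^aS(2|r|)\bigl(1-S(r-2\ell_t+1)\bigr)\,dr.
\]
Then $V_t'\le0$ and $V_t'(0)=0$. If clock $t$ is neither on nor off, then
$V_t'(u_t)=-C_0$. For a radius $\rho$ chosen below, let $W(z)=|z|^2/2$ if
$|z|\le\rho$, and $W(z)=\rho|z|-\rho^2/2$ otherwise. Set
\[
F(u,z)=W(z)+\sum_{t=1}^RV_t(u_t)-Q(u,z).
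\]
The gradient of $F$ is $C$-Lipschitz, and
\begin{equation}\label{Fb}
F(0)=0,\qquad F\ge-ChR,\qquad|\nabla F|\le\rho+C\sqrt R.
\end{equation}
If clock $t$ is off, then, with $S(u_{R+1})=0$,
\begin{equation}\label{off}
\partial_{u_t}F=V_t'(u_t)-\sech^2u_t\,
\bigl(S(u_{t+1})+\gamma_{t-1}\tanh^2z_{t-1,s}\bigr).
\end{equation}
From \eqref{off} and the formula for $Q$ we obtain:
\begin{itemize}
\item[(Z)] If the coordinates numbered $l,l+1,\dots,N$ vanish, then $\nabla F$ is
supported on the first $l$ coordinates.
\end{itemize}
Let $n_t$ be the vector equal to $(1,s^{-1/2},\dots,s^{-1/2},1)$ on block $t$ and to
zero on the other blocks. Then $|n_t|\le\sqrt3$.

\begin{lemma}[No early stationary point]\label{lem:nostat}
There is an absolute constant $\kappa\in(0,1/100]$ with the following property. Let
$c:\R^N\to\R^{m'}$ be a $C^2$ map such that
\begin{itemize}
\item[(C1)] $\|\nabla^2c_i\|\le\kappa$ and $|\nabla c_i|\le G_c$ for all $i$;
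\item[(C2)] $c(u,0)=0$ and $\partial_zc(u,0)\,n_t=0$ for all $u$ and $t$;
\item[(C3)] $\|\partial_zc(u,0)\,z\|_\infty\ge|z_{t,0}-z_{t,s}|$ for all $z$, if $u$
is at position $t<R$.
\end{itemize}
Take $\rho=2\sqrt R+G_c+1$. Then at no point with $u_R=0$ is there a vector $y$ with
\begin{equation}\label{hardstat}
\|y\|_1\le1,\qquad|\nabla(F+y^Tc)|\le\kappa,\qquad\|c\|_\infty-y^Tc\le\kappa.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{hardstat} holds, and put $\psi=y^Tc$ and $\nu=\kappa(1+|z|)$. We
have $|z|<\rho$, since otherwise $|\nabla_z(F+\psi)|\ge1$. By (C1) and (C2),
$|\nabla_u\psi|\le\kappa|z|$ and
$\langle\nabla_z\psi,z\rangle\ge\psi-\frac\kappa2|z|^2$. The first inequality gives
$|\nabla_uF|\le\nu$. Pair $\nabla_z(F+\psi)$ with $z$, and use the second inequality
together with $|a|\sech^2a\le\frac12$. This gives
\begin{equation}\label{rad}
(1-\tfrac\kappa2)|z|^2+\|c\|_\infty
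\le\nu+\sum_t\gamma_t\min\{\tfrac32,\ |z_{t,0}|+|z_{t,s}|\}.
\end{equation}

Call a clock \emph{bad} if it is neither on nor off, or if it is off and the next
clock is on. A bad clock has $|\partial_{u_t}F|\ge1/3$. In the first case this follows
from the choice of $C_0$. In the second it follows from \eqref{off} and
$\sech^21>1/3$. So at most $9\nu^2$ clocks are bad.

If $t<t'$ and $\gamma_t\gamma_{t'}\ne0$, then clock $t+1$ is not on and clock $t'$ is
not off. Hence some clock in $(t,t']$ is bad. Thus at most $1+9\nu^2$ of the
$\gamma_t$ are nonzero, and \eqref{rad} gives
$0.99|z|^2\le\frac32+\frac{27}2\nu^2+\nu$. This forces $|z|<2$. Then $\nu\le3\kappa$
and no clock is bad. As $u_R=0$, the vector $u$ is at some position $t<R$. In
particular $\gamma_t=1$, and all other $\gamma_{t'}$ vanish.

For clock $t+1$, \eqref{off} gives $\tanh^2z_{t,s}\le9\kappa$, so
$|z_{t,s}|\le4\sqrt\kappa$. By (C1)--(C3),
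$\|c\|_\infty\ge|z_{t,0}-z_{t,s}|-\frac\kappa2|z|^2$. Now \eqref{rad} gives
$(1-\kappa)|z|^2\le3\kappa+2|z_{t,s}|$, and hence $|z|\le3\kappa^{1/4}$.

Finally, (C2) gives $\langle\nabla_z(F+\psi)(u,0),n_t\rangle=-1$. Since
$\nabla(F+\psi)$ is $C$-Lipschitz, we get $1\le\sqrt3(\kappa+3C\kappa^{1/4})$. This is
false for small $\kappa$.
\end{proof}

\subsection{The chains}
Divide the indices $0,\dots,R-1$ into \emph{epochs} $\{eJ,\dots,(e+1)J-1\}$, and let
$e(t)=\lfloor t/J\rfloor$. For $0\le k\le h$, let $D_k(t)$ be the dyadic interval of
length $2^k$ that contains $t$, and put $\alpha_k=2^k/J$. We call the indices
$1,\dots,m'$ \emph{rows}. The map $c$ depends on the following data.
\begin{itemize}
\item[(D1)] Sets $I_t$ of $2s$ rows, pairwise disjoint within each epoch. The columns
of $E_t\in\R^{m'\times2s}$ are the coordinate vectors of the rows in $I_t$.
\item[(D2)] For each $t$, orthonormal vectors $p_{t,1},\dots,p_{t,s}\in\R^{2s}$.
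\item[(D3)] Matrices $\Pi_{t,k}\in\R^{m'\times2s}$, $1\le k\le h$. They vanish on the
rows $I_{t'}$ for all $t'<t$ in the epoch of $t$. For each row $i$ and each dyadic
interval $D$ of length $2^k$, they satisfy
$\sum_{t\in D}|\row_i\Pi_{t,k}|^2\le2\alpha_k^2$.
\end{itemize}
Set $\Pi_{t,0}=0$ and $\Pi_{t,h+1}=E_t$. Let $\omega_0=\omega_s=s^{-1/2}$, and
$\omega_j=1$ for $0<j<s$. The links of chain $t$ are
\[
\delta_{t,j}(z)=\omega_{j-1}z_{t,j-1}-\omega_jz_{t,j},\qquad1\le j\le s,
\]
and we write $r_t(z)=\sum_j\delta_{t,j}(z)p_{t,j}$. For a dyadic interval $D$ put
$z_D=(z_t)_{t\in D}$. Define the switches
\begin{gather*}
\theta_D=S\Bigl(\frac{u_{\min D}}{|D|}\Bigr)
\Bigl(1-S\Bigl(\frac{|z_D|^2}{|D|^2}\Bigr)\Bigr),\\
\bar\chi_e=S\Bigl(\frac{u_{eJ}}J\Bigr)-S\Bigl(\frac{u_{(e+1)J}}J\Bigr),\qquad
\chi_e=\frac{\bar\chi_e^2}{1+|\bar\chi|^2}.
\end{gather*}
With $\eta=3s^{3/2}$, let
\begin{equation}\label{cdef}
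c=\sum_tK_t\,r_t(z),\qquad
K_t(u,z)=\eta\,\chi_{e(t)}\sum_{k=0}^h\theta_{D_k(t)}\,(\Pi_{t,k+1}-\Pi_{t,k}).
\end{equation}

\begin{lemma}\label{lem:c}
If $J\ge Chs^{3/2}$ for a large absolute constant $C$, then for all data (D1)--(D3)
the map \eqref{cdef} satisfies (C1)--(C3) with $G_c=Cs^{3/2}$.
\end{lemma}
\begin{proof}
Fix a row $i$, and write $c_i=\eta\sum_e\chi_e\varphi_e$. Here $\varphi_e$ is a sum of
terms $\theta_D\langle a_D,z_D\rangle$, one for each dyadic interval $D$ in epoch $e$,
with constant vectors $a_D$. Since $|r_t(z)|\le2|z_t|$, (D1) and (D3) give
$|a_D|\le10|D|/J$.

The function $\theta_D$ vanishes unless $|z_D|\le\sqrt2|D|$, and its $j$th derivative
has norm at most $C|D|^{-j}$. So the $j$th derivative of
$\theta_D\langle a_D,z_D\rangle$ has norm at most $C|D|^{2-j}/J$, for $j=0,1,2$. The
$J/2^k$ terms with $|D|=2^k$ depend on disjoint sets of variables. Their sum
therefore has value, gradient and Hessian bounded by $C2^k$, $C\sqrt{2^k/J}$ and
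$C/J$. Summing over $k$ gives
\[
|\varphi_e|\le CJ,\qquad|\nabla\varphi_e|\le C,\qquad\|\nabla^2\varphi_e\|\le Ch/J.
\]
Along any unit direction, the $j$th derivative of the vector
$\bar\chi/\sqrt{1+|\bar\chi|^2}$ has Euclidean norm at most $CJ^{-j}$. The $\chi_e$ are
the squares of its entries. By Cauchy--Schwarz, their directional derivatives satisfy
$\sum_e|\partial^j\chi_e|\le CJ^{-j}$ for $j=0,1,2$. The product rule now gives
$|\nabla c_i|\le C\eta$ and $\|\nabla^2c_i\|\le C\eta h/J$. This proves (C1).

We have $c(u,0)=0$, $\partial_zc(u,0)z=\sum_tK_t(u,0)r_t(z)$, and $r_{t'}(n_t)=0$ for
all $t,t'$. This proves (C2).

Let $u$ be at position $t<R$. For a dyadic $D$ with $\min D\ge1$ we have
$|D|\le\ell_{\min D}$. Hence $\theta_D(u,0)=1$ whenever $\min D\le t$. Also
$\chi_{e(t)}=1/2$, and all other $\chi_e$ vanish. For $t'\le t$ in the epoch of $t$,
the sum in \eqref{cdef} telescopes to $K_{t'}(u,0)=\frac\eta2E_{t'}$. For $t'>t$ in
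that epoch, $K_{t'}$ vanishes on the rows $I_t$. So on these rows
$\partial_zc(u,0)z$ equals $\frac\eta2r_t(z)$. Finally,
\[
\|r_t\|_\infty\ge\frac{|r_t|}{\sqrt{2s}}
\ge\frac{|\sum_j\delta_{t,j}|}{\sqrt2\,s}
=\frac{|z_{t,0}-z_{t,s}|}{\sqrt2\,s^{3/2}},
\]
which proves (C3).
\end{proof}

\subsection{Hiding the future chains}
The next lemma shows that, against a limited number of weight vectors, most rows can
be imitated by a combination of rows with small coefficients. It is a form of the
reweighting in \cite{Coh}.

\begin{lemma}\label{lem:spread}
Let $(a_i)$ be a finite family in $\R^q$, and let $\alpha>0$. For all but at most
$q/\alpha$ indices $j$, there is a vector $\pi$ with $a_j=\sum_i\pi_ia_i$,
$\|\pi\|_\infty\le\alpha$ and $|\pi|^2\le\alpha$.
\end{lemma}
\begin{proof}
For $\delta>0$, put $X=\delta I+\sum_id_ia_ia_i^T$. Minimize
$\log\det X-\alpha\sum_i\log d_i$ over $0<d_i\le1$. The minimum is attained, because
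the function tends to infinity as any $d_i\to0$. At a minimizer,
$d_ia_i^TX^{-1}a_i\le\alpha$, with equality if $d_i<1$. These numbers sum to at most
$q$. So $d_j=1$ for all but at most $q/\alpha$ indices.

For such a $j$, put $\pi_i=d_ia_i^TX^{-1}a_j$. Cauchy--Schwarz gives
$|\pi_i|\le\alpha$, and
\[
|\pi|^2\le\sum_id_i(a_i^TX^{-1}a_j)^2\le a_j^TX^{-1}a_j\le\alpha.
\]
The error $a_j-\sum_i\pi_ia_i=\delta X^{-1}a_j$ has squared norm at most
$\delta\alpha$. Let $\delta\to0$ along a sequence for which the set $\{j:d_j=1\}$ is
constant and the vectors $\pi$ converge.
\end{proof}

We now define the optimization problem. Its variables are
$(\xi,x)\in\R\times\R^{3N}$. A matrix $U$ with orthonormal columns $o_1,\dots,o_N$
gives the coordinates $(u,z)=U^Tx$, in the order fixed above. With
$\epsilon_0=\kappa/4$, put
\begin{equation}\label{inst}
f=\tfrac12\epsilon_0H\xi,\qquad g_{i,\pm}=F\pm c_i-f-1,\quad i=1,\dots,m'.
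\end{equation}
If $m$ is odd, repeat one constraint. The answer to a sweep is determined by $F$,
$\nabla F$, $c$, one directional derivative of $c$, and $\nabla(w^Tc)$. Here $w_i$ is
the weight placed on $g_{i,+}$ minus the weight placed on $g_{i,-}$. We call
$w\in\R^{m'}$ the \emph{weight} of the sweep.

\begin{lemma}[Resisting oracle]\label{lem:resist}
Let $m'\ge2sJ(2h+1)$. For every deterministic method there are $U$ and data
(D1)--(D3) with the following property. If the method stops on \eqref{inst} after
fewer than $N$ sweeps, then its output has $u_R=0$.
\end{lemma}
\begin{proof}
Treat the output as the point of one more sweep, and pad with zero sweeps up to $N$.
Write the sweep number as $l=t(s+2)+j+1$, with $0\le j\le s+1$, and say that this
sweep belongs to \emph{stage} $t$. On receiving sweep $l$, we make three choices.

\emph{(i) Rows.} If $j=0$, we choose $I_t$ and the $\Pi_{t,k}$ so that, for
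$1\le k\le h$,
\begin{equation}\label{mimic}
\Pi_{t,k}^Tw=E_t^Tw\quad
\text{for the weights $w$ of all stages in $D_k(t)$ before $t$.}
\end{equation}
We select the $2s$ rows one at a time, and build one column of each $\Pi_{t,k}$ with
each row. The \emph{$k$-load} of row $i$ is the sum of the squared $i$th entries of
all columns built so far in the matrices $\Pi_{t',k}$, $t'\in D_k(t)$. A row is
\emph{available} if it has not been selected in this epoch and its $k$-load is at most
$\alpha_k^2$ for every $k$.

For each $k$, at most $2^k(s+2)\le2s2^k$ weights occur in \eqref{mimic}. For an
available row $i$, let $a_i$ list their $i$th entries. Lemma~\ref{lem:spread} with
$\alpha=\alpha_k$ leaves at most $2sJ$ exceptional rows. Select an available row that
is exceptional for no $k$. Its vector $\pi$ for level $k$, extended by zeros, is the
new column of $\Pi_{t,k}$. If there are no weights, take $\pi=0$.

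Such a row exists. Fewer than $2sJ$ rows have been selected in the epoch. The
$k$-loads sum to at most $2s2^k\alpha_k=2sJ\alpha_k^2$, so at most $2sJ$ of them exceed
$\alpha_k^2$. In total, fewer than $2sJ(2h+1)$ rows are excluded. A load grows only
while its row is available, and by at most $\alpha_k^2$ at a time. Thus (D1), (D3) and
\eqref{mimic} hold.

\emph{(ii) Coordinates.} Choose a unit vector $o_l$ orthogonal to
$o_1,\dots,o_{l-1}$, and to the $x$-parts of the points and tangent directions of
sweeps $1,\dots,l$. These are fewer than $3N$ conditions. By this rule and its later
applications, the coordinates $l,\dots,N$ of the point and tangent direction of sweep
$l$ vanish.

\emph{(iii) Links.} If $1\le j\le s$, choose a unit vector $p_{t,j}$ orthogonal to
$p_{t,1},\dots,p_{t,j-1}$, and to the vectors $K_t(u,z)^Tw$ of the $j$ earlier sweeps
of stage $t$. These are fewer than $2s$ conditions.

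It remains to show that the answer to sweep $l$ does not depend on later choices.
Expand $c$ into the terms $\delta_{t',j'}K_{t'}p_{t',j'}$. Call a term \emph{late} if
$t'>t$, or if $t'=t$ and $j'>j$. For a late term, $\delta_{t',j'}$ vanishes at the
point and on the tangent direction. So the term contributes nothing to the values or
to the tangent product. Its contribution to $\nabla(w^Tc)$ is
$\langle K_{t'}^Tw,p_{t',j'}\rangle\nabla\delta_{t',j'}$. This vanishes in each of the
three possible cases.
\begin{itemize}
\item If $t'=t$, it vanishes by (iii).
\item If $t'$ is in a later epoch, then $\chi_{e(t')}=0$.
\item Suppose that $t'>t$ is in the same epoch, and fix $k$. If $\min D_k(t')>t$, then
$\theta_{D_k(t')}=0$. Otherwise $t\in D_k(t')$ and $k\ge1$, so \eqref{mimic} gives
$(\Pi_{t',k+1}-\Pi_{t',k})^Tw=0$. Hence $K_{t'}^Tw=0$.
\end{itemize}
The other terms use only data already chosen. Their gradients are supported on the
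first $l$ coordinates, because each switch has zero partial derivative in any
coordinate that vanishes. The same holds for $F$, by (Z). So the answer is determined
by the choices made so far, and the construction is consistent. By (ii), all $N$
points have $u_R=0$.
\end{proof}

\subsection{A lower bound on the number of sweeps}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds whenever
$\sqrt T\le H\le T$ and $\mu\ge C$. Every deterministic method that finds an
$\epsilon$-stationary point of all problems with $m$ constraints satisfying
(A1)--(A3) makes at least
\[
\frac{T\mu}{C\log^{7/3}\mu}
\]
sweeps on some such problem of dimension at most $CT\mu$. This problem satisfies the
condition of Remark~\ref{rem:kkt} with $\sigma=G/2$.
\end{theorem}
\begin{proof}
Suppose that, for a large absolute constant $C_1$,
\begin{equation}\label{par}
J\ge C_1hs^{3/2},\quad m\ge C_1hsJ,\quad T\ge C_1hR,\quad
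H\ge C_1(\sqrt R+s^{3/2}).
\end{equation}
Then Lemmas~\ref{lem:nostat}, \ref{lem:c} and~\ref{lem:resist} apply. By \eqref{Fb},
the functions \eqref{inst} have gradients of norm at most $\epsilon_0H$. These
gradients are $L_0$-Lipschitz for an absolute constant $L_0\ge1$. The origin is
strictly feasible, with objective gap at most $ChR$. Replace each function $g$ by
\[
\frac{\epsilon^2L_0}{\epsilon_0^2L}\;
g\Bigl(\frac{\epsilon_0L}{\epsilon L_0}\,\cdot\Bigr).
\]
The new problem satisfies (A1)--(A3). All its constraints have $\xi$-derivative
$-G/2$, which proves the last claim. Sweeps of the two problems correspond one to
one. An $\epsilon$-stationary point of the new problem gives a feasible point of
\eqref{inst} that satisfies \eqref{stat} with tolerances $\epsilon_0$ and
$\epsilon_0^2/L_0$.

At such a point, the $\xi$-derivative gives $\frac12H|2y_0-1|\le1$, so
$1-y_0\ge1/4$. Put $\bar y_i=(y_{i,+}-y_{i,-})/(1-y_0)$. Feasibility gives
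$|g_{i,\pm}|\ge\|c\|_\infty\mp c_i$. Hence $\bar y$ satisfies \eqref{hardstat}. By
Lemmas~\ref{lem:nostat} and~\ref{lem:resist}, the method needs at least $N\ge Rs$
sweeps.

It remains to choose the parameters. Let $a>0$ be a small absolute constant, and let
$J$ be the largest power of two not exceeding $a\mu^{3/2}/\log\mu$. Then
$h\le3\log\mu$ and $hJ\le3a\mu^{3/2}\le3aH\le3aT$. Take
$s=\lfloor(J/(C_1h))^{2/3}\rfloor$, and let $R$ be the largest multiple of $J$ not
exceeding $T/(4C_1^2h)$. For large $\mu$ we have $h\ge1$ and $2\le s\le\mu$, as well as
\[
s\ge\frac{\mu}{C\log^{4/3}\mu},\qquad R\ge\frac T{C\log\mu}.
\]
Moreover $hsJ\le3a\mu^{5/2}\le3am$, $C_1s^{3/2}\le J\le H/2$, and
$C_1\sqrt R\le\sqrt T/2\le H/2$. Thus \eqref{par} holds. The dimension is
$3N+1\le CT\mu$.
\end{proof}

\begin{remark}
Both algorithms of \cite{CBGY} are deterministic and use a bounded number of sweeps
per trial point, so Theorem~\ref{thm:lower} applies to them. There is no conflict
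with the $O(\epsilon^{-2})$ bound in that paper, which concerns the time of a
continuous flow.
\end{remark}

\section{A randomized method}\label{sec:ran}

\subsection{The direction problem with a sketch}
The randomized method does not approximate the Jacobian itself. It needs only an
approximation of the seminorm $v\mapsto|A^Tv|$.

We use the accelerated proximal gradient method \cite{Tse} in the following form. Let
$\Psi$ be the sum of a known continuous convex function and a convex function whose
gradient is $\bar L$-Lipschitz for a norm $\|\cdot\|$. Let $\omega\ge0$ be
differentiable and $1$-strongly convex for that norm, with $\omega(y^0)=0$ at some
$y^0\in Y$. If $y^*$ minimizes $\Psi$ over $Y$, then $j$ gradient evaluations give
$y\in Y$ with $\Psi(y)-\Psi(y^*)\le4\bar L\omega(y^*)/j^2$.

\begin{lemma}\label{lem:sketch}
Let $\|A\|_\row\le H$ and $\eta\ge1$. Suppose that a known matrix $M$ satisfies
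\begin{equation}\label{sk}
\bigl||M^Tv|-|A^Tv|\bigr|\le\eta\|v\|_1\qquad\text{for all }v\in\R^{m+1}.
\end{equation}
Then the direction problem can be solved in $C\eta\log m\log H$ sweeps.
\end{lemma}
\begin{proof}
Let $p=1+1/\log(m+1)\in(1,2)$. Then $\|v\|_p\le\|v\|_1\le e\|v\|_p$, and
$\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ \cite{BCL}. Let
$y^*$ minimize
\[
\Psi(y)=\tfrac12|A^Ty|^2-b^Ty+\tfrac18\|y\|_p^2
\]
over $Y$. For every $y\in Y$,
\begin{equation}\label{grow}
\Psi(y)-\Psi(y^*)\ge\tfrac12|A^T(y-y^*)|^2+\tfrac{p-1}8\|y-y^*\|_p^2.
\end{equation}

Use the norm $\|v\|^2=|M^Tv|^2+\eta^2\|v\|_p^2$. By \eqref{sk},
$|A^Tv|^2\le15\|v\|^2$. So the first term of $\Psi$ has $\bar L=15$, and its gradient
costs two sweeps. From a starting point $y^0$, take
\[
\omega(y)=\tfrac12|M^T(y-y^0)|^2+\frac{\eta^2}{2(p-1)}\|y-y^0\|_p^2.
\]
By \eqref{sk} and \eqref{grow},
$\omega(y^*)\le C\eta^2\log^2m\,(\Psi(y^0)-\Psi(y^*))$. Hence $C\eta\log m$ accelerated
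steps halve the gap. Start at the vertex of $Y$ that belongs to the objective, where
the gap is at most $H^2$. After $C\log H$ restarts we have a point $y$ with gap at
most $\frac12(32H)^{-2}$. By \eqref{grow}, $|A^T(y-y^*)|\le1/(32H)$.

Put $\pi(y)=|A^Ty|^2-b^Ty$. If $\pi(y)\le1$, then $y$ satisfies (a). So suppose that
$\pi(y)>1$. Since $\pi(y)=\Psi(y)+\frac12|A^Ty|^2-\frac18\|y\|_p^2$, we have
\[
\pi(y)-\pi(y^*)\le\tfrac1{32}+\tfrac1{32}+\tfrac18.
\]
Optimality gives
$\partial_i\Psi(y^*)\ge\langle\nabla\Psi(y^*),y^*\rangle\ge\pi(y^*)$ for all $i$. The
partial derivatives of $\frac18\|\cdot\|_p^2$ are at most $\frac14$ on $Y$. Therefore
\[
(b-AA^Ty)_i\le(b-AA^Ty^*)_i+\tfrac1{32}
\le-\pi(y^*)+\tfrac14+\tfrac1{32}
\le-\pi(y)+\tfrac12\le-\tfrac12\pi(y).
\]
Take $d=-A^Ty/(2\pi(y))$. Since $b\le0$ and $2\pi(y)>1$, we get
$(b+Ad)_i\le-\frac14$. Also $|d|^2\le\frac14$. So $d$ satisfies (b).
\end{proof}

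\subsection{An upper bound on the number of sweeps}
We use the matrix deviation inequality \cite{LMPV}. Let $\Xi\in\R^{n\times q}$ have
independent standard normal entries. Let $\mathcal K\subset\R^n$ be symmetric and
contained in the ball of radius $H$ about the origin. With probability at least
$1-2e^{-t^2}$,
\[
\sup_{a\in\mathcal K}\bigl||\Xi^Ta|-\sqrt q\,|a|\bigr|\le C\bigl(w(\mathcal K)+tH\bigr).
\]
Here $w(\mathcal K)=\mathbb E\sup_{a\in\mathcal K}\langle\xi,a\rangle$ for a standard
normal vector $\xi$.

\medskip\noindent\textbf{Algorithm 2.} Put $k=\lceil\sqrt H\rceil$ and
$q=\lceil CH\log(mT/\beta)\rceil$. Run the outer iteration for at most $8T$ moves, as
follows.
\begin{enumerate}
\item At every $k$th iterate $\bar x$, starting with the first, draw a new $\Xi$.
Compute $M=A(\bar x)\Xi/\sqrt q$ with $q$ sweeps.
\item At every iterate, apply Lemma~\ref{lem:sketch} with the latest $M$ and
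$\eta=2k$.
\end{enumerate}

\begin{theorem}\label{thm:random}
Suppose that (A1)--(A3) hold, $m\ge2$, $2\le H\le T$ and $0<\beta<1$. Algorithm 2 makes
at most $CT\sqrt H\log^2(mT/\beta)$ sweeps. With probability at least $1-\beta$, all
its iterates are strictly feasible and it returns an $\epsilon$-stationary point.
\end{theorem}
\begin{proof}
Condition on the run up to an iterate $\bar x$ at which $\Xi$ is drawn. The set
$\mathcal K=\{A(\bar x)^Tv:\|v\|_1\le1\}$ is the convex hull of $2m+2$ vectors of norm
at most $H$. So $w(\mathcal K)\le H\sqrt{2\log(2m+2)}$. By the choice of $q$, with
probability at least $1-\beta/(9T)$,
\[
\bigl||M^Tv|-|A(\bar x)^Tv|\bigr|\le\sqrt H\,\|v\|_1\qquad\text{for all }v.
\]
There are at most $9T$ draws, so all succeed with probability at least $1-\beta$.

On this event, \eqref{sk} holds with $\eta=2k$ for the Jacobian at every point within
distance $k$ of $\bar x$. The statement is uniform in the point and in $v$. It
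therefore remains valid although the later iterates depend on $\Xi$.
Lemmas~\ref{lem:outer} and~\ref{lem:sketch} now prove correctness. The number of
sweeps is at most $(8T/k+1)q+CTk\log m\log H$. This is within the stated bound,
because $H\le T$.
\end{proof}

\begin{corollary}\label{cor:sep}
Fix $L,\Delta,G$ with $G\ge\sqrt{L\Delta}$, fix $a>5/4$, and let
$m=\lceil\epsilon^{-a}\rceil$. As $\epsilon\to0$, the deterministic complexity of
finding an $\epsilon$-stationary point under (A1)--(A3), in unrestricted dimension, is
\[
\widetilde\Theta\bigl(\epsilon^{-2-\min\{2a/5,\,2/3\}}\bigr)
\]
sweeps. This is $\widetilde\Theta(\epsilon^{-8/3})$ for $a\ge5/3$. The randomized
complexity, at success probability $0.99$, is $\widetilde O(\epsilon^{-5/2})$, which is
polynomially smaller.
\end{corollary}
\begin{proof}
For small $\epsilon$ we have $\sqrt T\le H\le T$, and $\mu$ is large. Apply
Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:random}.
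\end{proof}

\section{Discussion}\label{sec:dis}
In the range of Theorem~\ref{thm:lower}, the constraints multiply the deterministic
cost of gradient descent by $\min\{m^{2/5},(G/\epsilon)^{2/3}\}$, up to logarithmic
factors. This cost is attained by keeping a model of the Jacobian and correcting it
when a trial step exposes an error. With enough constraints, a random sketch shared
between iterations does polynomially better.

The results have several limits. We prove no randomized lower bound, and we do not
claim that the exponent $5/2$ is optimal. The deterministic lower bound uses high
dimension and the complementarity tolerance $\epsilon^2/L$. It also holds for tighter
tolerances, but says nothing about much looser ones. Finally, our methods store
matrices and solve auxiliary convex problems exactly. The sweep count is the relevant
cost when simulations and adjoint solves dominate this work, and we have not tested
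the methods numerically.

\end{document}
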